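# Generalised weakened fictitious play can fail in games with the fictitious play property

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an open set of $9\times 9$ games in which fictitious play in pure actions locks onto a strict equilibrium, whatever the initial beliefs and tie-breaking. In the same games, stochastic fictitious play with a suitable smoothing function, cooled slowly from a high enough temperature, stays away from Nash equilibrium with probability arbitrarily close to one. Mistakes of size $1/(5n)$ at stage $n$ are harmless in these games, while mistakes of size $C/n$ can prevent convergence. We also give one much larger game, interior to the set of games with the fictitious play property, in which the same failure occurs for logit choice and, when its cooling parameter is small, for the Boltzmann actor–critic process of Leslie and Collins.

*JEL classification:* C72; D83

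*Keywords:* Fictitious play property; Vanishing smoothing; Logit choice; Actor–critic process

## 1. Introduction

Leslie and Collins (2006), building on Van der Genugten (2000) and Benaïm et al. (2005), showed that many variants of fictitious play have limit sets that are internally chain-recurrent for the best response differential inclusion. They deduced convergence to the set of equilibria in two-player zero-sum games, potential games and generic $2\times m$ games. Their abstract states the conclusion more broadly, for games with the fictitious play property, and their Section 4.2 asserts that stochastic fictitious play with vanishing smoothing inherits convergence from the classical process.

We show that the broader statement is false. It fails on an open set of two-player games, and for a process in which the players simply sample their smooth best responses. On this open set we also find the order of the mistakes that fictitious play can tolerate, which is $1/n$. A further example shows that the statement fails for logit choice and for the actor–critic process of Leslie and Collins. Their chain-recurrence theorem, and its application to the three classes above, are not affected.

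The closest earlier result known to us is due to Viossat and Zapechelnyuk (2013, Section 3.4 and Appendix A.2). They show that every best response trajectory may converge to the set of equilibria although some internally chain-recurrent set lies partly outside it. This obstructs the method of proof, but they leave open whether the learning processes they study actually fail. The robustness theorem of Swenson et al. (2017) again gives convergence to the chain-recurrent set, and Benaïm and Faure (2013) prove that slowly vanishing smoothing leads to no regret.

Our construction has two known ingredients. One is the cycle of Shapley (1964). The other is the finding of Ellison and Fudenberg (2000) that a completely mixed equilibrium of a $3\times3$ game can be stable under smoothed fictitious play (see also Hofbauer and Hopkins, 2005), in contrast with the instability found by Krishna and Sjöström (1998) for the exact continuous-time process. We exhibit such an equilibrium which *every* fictitious play path avoids, and attach a Shapley cycle that operates only near it. The main difficulty is that the stability is weak: at temperature $\tau$ the oscillations about the equilibrium have frequency of order $1/\tau$ and damping of order one. We must show that they stay small as $\tau\to0$, although every switch in the cycle disturbs them.

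The results have three restrictions. The open set uses a smoothing function designed for the purpose; for logit choice and the actor–critic process we prove failure in a single game. Cooling must be slow and start from a high temperature. Finally, the fictitious play property has its usual meaning (Monderer and Shapley, 1996), in which players choose pure actions in discrete time. The differential inclusion itself has non-convergent solutions in our games.

Section 2 reduces the random processes to perturbed differential equations. Section 3 constructs the games and proves that fictitious play converges in them. Section 4 treats the open set, and Section 5 treats logit choice and the actor–critic process.

## 2. Preliminaries

Player $i\in\{1,2\}$ has a finite action set $A^i$, mixed strategy set $\Delta^i$ and reward function $r^i(\sigma^i,\sigma^{-i})$. We write $\Delta=\Delta^1\times\Delta^2$, and $\|\cdot\|$ is the $\ell^1$ norm. A strategy is an $\epsilon$-best response if it earns within $\epsilon$ of the maximum. The set of profiles of $\epsilon$-best responses to $\sigma$ is $b_\epsilon(\sigma)$, and $b=b_0$. The continuous function
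$$\operatorname{gap}(\sigma)=\max_i\Big\{\max_{s\in A^i}r^i(s,\sigma^{-i})-r^i(\sigma^i,\sigma^{-i})\Big\}$$
vanishes exactly at the Nash equilibria. Differential equations and inequalities are understood to hold almost everywhere.

We use a standard closure fact. Given a sequence of paths in $\Delta$ with $\dot\sigma=q-\sigma+e$, $q\in b_\kappa(\sigma)$ and $\|e\|\le\kappa$, where $\kappa\to0$ along the sequence, some subsequence converges locally uniformly to a solution of
$$\dot\sigma\in b(\sigma)-\sigma. \tag{1}$$
Indeed, the paths are uniformly Lipschitz, and the condition on $q$ consists of linear inequalities, which pass to weak limits.

**Definition 1.** A *pure weakened fictitious play* is a process
$$\sigma_{n+1}=(1-\alpha_{n+1})\sigma_n+\alpha_{n+1}s_{n+1},\qquad n\ge1, \tag{2}$$
where $\sigma_1\in\Delta$, $s_{n+1}$ is a pure profile in $b_{\epsilon_n}(\sigma_n)$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\epsilon_n\to0$. A game has the *fictitious play property* if $\operatorname{gap}(\sigma_n)\to0$ for every such process with $\alpha_n=1/n$ and $\epsilon_n=0$.

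In almost every game no rational belief produces a tie. Classical fictitious play started from a pure profile then uses only pure actions, even if mixed best responses are permitted.

A *smoothing function* $v^i$ is continuous on $\Delta^i$ and smooth in its interior, has uniformly negative definite Hessian, and has infinite slope at the boundary. Such functions meet the requirements of Leslie and Collins. The map
$$\Phi^i(u)=\operatorname*{argmax}_{\pi\in\Delta^i}\{\pi\cdot u+v^i(\pi)\}$$
is Lipschitz, and entropy gives logit choice. We consider responses
$$\beta^i_\tau(\sigma)=\Phi^i\big(u^i(\sigma)/\tau\big),$$
where $u^i(\sigma)=r^i(\cdot,\sigma^{-i})$, except that Section 5 also uses another Lipschitz map $u^i$. Put $\sigma^*=(\Phi^1(0),\Phi^2(0))$.

*Stochastic fictitious play* is the process (2) with $\alpha_n=1/n$ and with the $s^i_{n+1}$ drawn independently from $\beta^i_{\tau_n}(\sigma_n)$. We take $\tau_n=c\theta_n$, where $\theta_n$ is a *slow schedule*: it is positive, decreases to zero, and $n^\gamma\theta_n$ is eventually non-decreasing for some $\gamma<1/6$. Examples are $n^{-1/7}$ and $1/\log(n+1)$.

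**Definition 2.** For $\eta\in(0,1)$, an *$\eta$-path* is a pair of Lipschitz functions $\sigma:[0,\infty)\to\Delta$ and $\tau:[0,\infty)\to(0,\infty)$ such that
$$\|\sigma(0)-\sigma^*\|\le\eta,\qquad \tau(0)\ge1/\eta,\qquad -\tau/5\le\dot\tau\le0,\qquad \tau(t)\to0,$$
and
$$\dot\sigma=\beta_\tau(\sigma)-\sigma+e,\qquad \|e\|\le\eta\min(1,\tau^2).$$

**Lemma 3.** *Let $\alpha_{n+1}=(C_\alpha+n)^{-\rho_\alpha}$, with $C_\alpha>0$ and $\rho_\alpha\in(1/2,1]$. Let $\theta_n$ decrease to zero, with $\log(\theta_n/\theta_{n+1})\le\alpha_{n+1}/5$ for large $n$ and $n^\nu\theta_n^3\to\infty$ for some $\nu\in(0,1/2)$. Given $\eta$ and $n_0$, the following holds for all large $c$, with $\tau_n=c\theta_n$. If $\pi_n,\beta_n\in\Delta$ satisfy*
$$\pi_{n+1}=(1-\alpha_{n+1})\pi_n+\alpha_{n+1}\beta_n,\qquad \|\beta_n-\beta_{\tau_n}(\pi_n)\|\le n^{-\nu}/\tau_n \tag{3}$$
*for $n\ge n_0$, then all but finitely many $\pi_n$ lie on one $\eta$-path.*

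**Proof.** Interpolate $\pi_n$ and $\log\tau_n$ linearly, giving step $n$ duration $\alpha_{n+1}$. During this step $\dot\sigma=\beta_n-\pi_n$. The Lipschitz property gives, for large $n$,
$$\|e\|\le Cn^{-\nu}(1+1/\tau_n)=o(\theta_n^2),$$
uniformly in $c\ge1$. The conditions on $e$ and $\dot\tau$ therefore hold from some stage $n_1$ independent of $c$. Enlarge $n_1$ so that $\prod_{n_0<n\le n_1}(1-\alpha_n)\le\eta/8$.

For large $c$ we have $\tau_{n_1}\ge1/\eta$, and $\|\beta_n-\sigma^*\|\le\eta/2$ for $n_0\le n<n_1$. Hence $\|\pi_{n_1}-\sigma^*\|\le\eta$, and we start the path at stage $n_1$. $\square$

**Corollary 4.** *Fix a game, smoothing functions, a slow schedule and $\eta,\xi\in(0,1)$. For all large $c$ and every $\sigma_1$, stochastic fictitious play has the following property with probability at least $1-\xi$: there are points $\pi_n$ on one $\eta$-path with $\sigma_n-\pi_n\to0$.*

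**Proof.** Define $\pi_n$ by the recursion in (3), with $\pi_1=\sigma_1$ and $\beta_n=\beta_{\tau_n}(\sigma_n)$. Then $n(\sigma_n-\pi_n)$ is a martingale with bounded increments. Choose $3\gamma<\nu<\nu'<1/2$. By Azuma's inequality there is $n_0$, independent of $c$ and $\sigma_1$, such that with probability at least $1-\xi$ we have $\|\sigma_n-\pi_n\|\le n^{-\nu'}$ for all $n\ge n_0$. After enlarging $n_0$, this implies (3). Lemma 3 applies with $C_\alpha=\rho_\alpha=1$. $\square$

## 3. Games with the fictitious play property

Each action $s$ will have a *type* in $\{1,2,3\}$, a *phase* in $\{1,2,3\}$ and a real *label* $\ell(s)$. Phases are counted modulo 3. Put $h=10^{-3}$ and
$$P^1=\begin{pmatrix}0&0&0\\-1&2&-1\\-3&4&-1\end{pmatrix},\quad
P^2=\begin{pmatrix}0&0&0\\-1&27&-21\\-1&3&3\end{pmatrix},\quad
H=\begin{pmatrix}-1&-h&h\\h&-1&-h\\-h&h&-1\end{pmatrix}.$$
Rows always refer to a player's own choice. Let
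$$\omega^1=(\tfrac34,\tfrac18,\tfrac18),\quad \omega^2=(\tfrac13,\tfrac13,\tfrac13),\quad \varphi^1=(2,-1,-1),\quad \varphi^2=(2,-6,-6),$$
so that $P^i\omega^{-i}=0$ and $\varphi^i\cdot\omega^{-i}=0$. If $s$ has type $a$ and phase $j$, and the opponent's action $s'$ has type $a'$ and phase $j'$, set
$$r^i(s,s')=P^i_{aa'}+\delta\big(H_{jj'}+\ell(s)\varphi^i_{a'}\big). \tag{4}$$

We write $x^i$ and $y^i$ for the distributions of type and phase under $\sigma^i$. When the opponent uses type 1, the labels decide between actions of the same type. When $x=\omega$, the labels have no effect and the phases play the Shapley game with matrix $H$.

Let $\Gamma_\delta$ be the $9\times9$ game with one action $(a,j)$ for each type and phase, and $\ell(a,j)=j$. Let $\mathcal G_\delta$ be the open set of games whose rewards all differ from those of $\Gamma_\delta$ by less than $\delta^2$. We state the convergence result so that it also covers the game of Section 5.

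**Theorem 5.** *Suppose that every action has a type. Suppose also that each player has a set of "live" actions, including all three types, and that every other action is strictly dominated by a live one. Assume that*

1. *$|r^i(s,s')-P^i_{aa'}|<1/100$ whenever $s$ is live of type $a$ and $s'$ has type $a'$;*
2. *some live action $s^i_*$ of type 1 earns strictly more than every other live action of type 1 against each action of type 1.*

*Then every pure weakened fictitious play with $\epsilon_n+\epsilon_{n+1}\le\alpha_{n+1}/2$ for large $n$ plays the strict equilibrium $(s^1_*,s^2_*)$ from some stage onwards.*

**Proof.** For large $n$ only live actions are played, and their types are $\frac1{20}$-best responses to $x_n$ in the game $(P^1,P^2)$.

Suppose that the pair of types $(1,1)$ is played only finitely often. Dropping the stage index, we then have $\limsup(x^1_1+x^2_1)\le1$. Player 2 can use type 1 only when
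$$(P^2x^1)_3=3-4x^1_1\le\tfrac1{20},$$
and at such a stage $x^2_1\le\frac{21}{80}+o(1)$. At every other stage $x^2_1$ is multiplied by $1-\alpha_{n+1}$. Hence $\limsup x^2_1\le\frac{21}{80}$.

Player 1 can use type 2 only when
$$3x^2_2-1\ge-\tfrac1{20}\quad\text{and}\quad 2x^2_1-2x^2_2\ge-\tfrac1{20}.$$
These inequalities force $x^2_1\ge\frac7{24}>\frac{21}{80}$. So Player 1 abandons type 2, and $x^1_2\to0$.

Since $(P^2x^1)_2\le-1+28x^1_2$, Player 2 also abandons type 2, and $x^2_2\to0$. The last two entries of $P^1x^2$ are then at most $-1+o(1)$, so Player 1 eventually uses only type 1. Thus $x^1_1\to1$, and Player 2 eventually uses only type 1 as well. This is a contradiction.

Now take a late stage at which both actions in $s_{n+1}$ have type 1. Against $\sigma_{n+1}$, the action $s^i_{n+1}$ beats each live action of another type by at least
$$-\epsilon_n+0.98\,\alpha_{n+1}>\epsilon_{n+1}.$$
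So type 1 is played again, and hence forever. This step is the familiar absorption argument of Fudenberg and Kreps (1993). The beliefs concentrate on type 1, and assumption 2 completes the proof. $\square$

For small $\delta$ the theorem applies throughout $\mathcal G_\delta$, with all actions live and $s^i_*=(1,3)$. The margin in assumption 2 is at least $\delta(1-h)-2\delta^2$.

The remaining lemmas describe the behaviour that smoothing selects. Let $E=\{z\in\mathbb R^3:\sum z_a=0\}$, let $D^i=\operatorname{diag}(\omega^i)-\omega^i(\omega^i)^\top$, and let $M^i:E\to E$ be the restriction of $D^iP^i$. A pair $(\tilde M^1,\tilde M^2)$ of linear maps of $E$ acts on $E\times E$ by
$$\tilde M(z^1,z^2)=(\tilde M^1z^2,\tilde M^2z^1).$$

**Lemma 6.** *For all pairs $\tilde M$ near $M=(M^1,M^2)$, both $\tilde M^i$ are invertible, and there is a Euclidean norm $|\cdot|_{\tilde M}$, depending smoothly on $\tilde M$, which is constant along solutions of $\dot z=\tilde Mz$.*

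**Proof.** In the coordinates $(z_2,z_3)$,
$$M^1=\frac1{32}\begin{pmatrix}7&-1\\23&7\end{pmatrix},\quad M^2=\frac49\begin{pmatrix}13&-11\\-5&7\end{pmatrix},\quad M^1M^2=\frac16\begin{pmatrix}8&-7\\22&-17\end{pmatrix}.$$
The product has eigenvalues $-1$ and $-1/2$. Nearby products also have two distinct negative eigenvalues, so $\tilde M$ has four simple, purely imaginary eigenvalues. Its complex spectral projections $\Pi_1,\dots,\Pi_4$ vary smoothly, and we take $|z|^2_{\tilde M}=\sum_m\|\Pi_mz\|_2^2$. $\square$

Put $K=10^6$. Let $\mu^i$ give probability $K/(K+2)$ to phase $i$ and $1/(K+2)$ to each other phase. For $u\in\mathbb R^3$, let $\Lambda^i(u)$ be the distribution proportional to $\mu^i_je^{u_j}$. It maximises $q\cdot u-\operatorname{KL}(q\|\mu^i)$, where KL is relative entropy. Therefore
$$\Lambda^i(u/\tau)\cdot u\ge\max_ju_j-\tau\log(K+2). \tag{5}$$
Define
$$\Psi(y)=y^1\cdot y^2,\qquad R=\{y:\Psi(y)\le1/6\}.$$

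**Lemma 7.** *On an interval starting at $0$, let $\tau$ be positive, continuous and non-increasing, and let the phase distributions satisfy $\dot y^i=q^i-y^i+e^i$, with $\|e^i\|\le h/4$ and $y^i_i(0)\ge1-h/2$. Suppose that $q^i$ is always a convex combination of vectors $\Lambda^i(u/\tau^i)$ with*
$$\tau\le\tau^i\le2\tau,\qquad \max_j|u_j-(Hy^{-i})_j|\le h.$$
*Then $y$ remains in $R$.*

**Proof.** Each such $u$ satisfies $|u_j+y^{-i}_j|\le2h$.

First suppose that $\tau\ge h$. While $y^1_1,y^2_2\ge1-h$, we have $u_j-u_i\le5h$, and so $1-q^i_i\le2e^5/K<h/2$. Thus
$$\tfrac{d}{dt}(1-y^i_i)\le\tfrac34h-(1-y^i_i).$$
The inequalities $y^i_i\ge1-h$ therefore persist as long as $\tau\ge h$, and they give $\Psi\le2h$.

Once $\tau\le h$, write $\underline y^i=\min_jy^i_j$. By (5),
$$q^i\cdot y^{-i}\le\underline y^{-i}+4h+2h\log(K+2).$$
We have $\underline y^i\le\Psi$ and $\sum_j(y^1_j-\underline y^1)(y^2_j-\underline y^2)\ge0$, so $\underline y^1+\underline y^2\le\Psi+3\Psi^2$. Consequently
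$$\dot\Psi\le-\Psi+3\Psi^2+9h+4h\log(K+2)\le-\Psi+3\Psi^2+0.07.$$
This is negative near $\Psi=1/6$. $\square$

**Lemma 8.** *There are $\kappa\in(0,h/2]$ and $T>0$ with the following properties, in the game where both players have matrix $H$.*

1. *Suppose that on $[t-T,t]$ we have $y\in R$ and $\dot y=q-y+e$, with $q\in b_\kappa(y)$ and $\|e\|\le\kappa$. Then no phase is a $\kappa$-best response for both players at $y(t)$.*
2. *Every $y\in R$ has $\operatorname{gap}(y)\ge\kappa$.*

**Proof.** If part 1 failed for arbitrarily small $\kappa$ with $T=1/\kappa$, the closure fact would give a solution of (1) on $(-\infty,0]$, lying in $R$, with a phase $j$ that is a best response for both players at time $0$.

If $k$ is a best response to $y^i$, then $y^i_k\le\underline y^i+2h$. A player with three best responses would thus give $\Psi\ge\frac13-2h$. Two best responses common to both players would give the same bound, since each term in
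$$3\Psi-1=\sum_{k<l}(y^1_k-y^1_l)(y^2_k-y^2_l)$$
would be at least $-2h$. Both cases are impossible in $R$. Near time $0$, therefore, Player 1's best responses lie in $\{j,k\}$ and Player 2's lie in $\{j,l\}$, with $j,k,l$ distinct.

Exchanging the players if necessary, assume $k=l+1$. Then $k$ earns strictly more than $j$ against both $j$ and $l$. Hence $e^t[(Hy^2)_j-(Hy^2)_k]$ is strictly decreasing near $0$. It is non-negative at $0$, so just before $0$ Player 1's only best response is $j$. Since $j$ is the unique worst reply to $j$, the same argument then applies to Player 2.

While both play $j$, all the functions $e^t[(Hy^i)_j-(Hy^i)_m]$ with $m\ne j$ decrease. Going backwards in time they stay positive, so $j$ is the only best response of both players at all earlier times. Then $e^t(1-y^1_j)$ is constant on a half-line extending to $-\infty$, and must be zero. But if $y^1_j=1$, then $j$ is not a best response for Player 2. This proves part 1.

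An equilibrium in $R$ would be a constant solution of (1), so the players' sets of pure best responses would be disjoint. One player would then use a single phase $j$, and the other would use $j+1$. The best response to $j+1$ is $j+2$, a contradiction. Part 2 follows by compactness, after decreasing $\kappa$. $\square$

## 4. Examples of non-convergent processes

### 4.1. Stochastic fictitious play with vanishing smoothing

Fix a continuous convex function $\chi$ on $[0,1]$ which is smooth on $(0,1]$, vanishes on $[1/16,1]$, and has $\chi'(0+)=-\infty$. For the games in $\mathcal G_\delta$, define
$$F^i(x)=\sum_a\left\{\frac{(x_a-\omega^i_a)^2}{2\omega^i_a}+\chi(x_a)\right\},$$
$$v^i(\sigma^i)=-F^i(x^i)-\delta\sum_ax^i_a\operatorname{KL}\big(\sigma^i(\cdot\mid a)\,\|\,\mu^i\big). \tag{6}$$
The two-level form is borrowed from nested logit choice (McFadden, 1978).

This is a smoothing function. In a direction $w$, with $\bar w_a=\sum_jw_{aj}$, the second derivative of $-v^i$ is at least
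$$\sum_a\bar w_a^2+\delta\sum_{a,j}\big(w_{aj}-\bar w_a\sigma^i(j\mid a)\big)^2\ge\frac\delta2\|w\|_2^2$$
for $\delta\le1$. The partial derivative of $v^i$ in a coordinate tends to $+\infty$ as that coordinate tends to zero, while the derivative in the largest coordinate stays bounded. The maximiser of $v^i$ is $\omega^i\otimes\mu^i$.

Write $U^i_{aj}=r^i((a,j),\sigma^{-i})$. Under $\beta^i_\tau(\sigma)$, the distribution of the phase given type $a$ is
$$q^i_a=\Lambda^i\big(U^i_{a\cdot}/(\delta\tau)\big).$$
The distribution $p^i$ of the type maximises $p\cdot I^i-F^i(p)$, where
$$I^i_a=\delta\log\sum_j\mu^i_j\exp\frac{U^i_{aj}}{\delta\tau}=\frac{q^i_a\cdot U^i_{a\cdot}}{\tau}-\delta\operatorname{KL}(q^i_a\|\mu^i). \tag{7}$$
Whenever all entries of $p^i$ exceed $1/16$, the first-order conditions give
$$p^i=\omega^i+D^iI^i. \tag{8}$$

**Theorem 9.** *For every sufficiently small $\delta>0$ there is $d>0$ such that each game in $\mathcal G_\delta$ has the fictitious play property and satisfies the following. For every slow schedule and $\xi>0$, for all large $c$ and every initial belief, stochastic fictitious play with the smoothing functions (6) and $\tau_n=c\theta_n$ has*
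$$\mathbb P\Big(\liminf_{n\to\infty}\operatorname{gap}(\sigma_n)\ge d\Big)\ge1-\xi.$$

**Proof.** The fictitious play property follows from Theorem 5. By Corollary 4, it suffices to show that $\operatorname{gap}\ge d:=\kappa\delta/2$ along every $\delta^2$-path. In this proof, constants $C$ and those implied by $O(\cdot)$ are independent of $\delta$, the game, the path and the time.

At time $0$ we have $I^i=O(\delta^2)$, so $p-\omega=O(\delta^2)$. Let $[0,t_*)$ be the maximal interval on which $\|p-\omega\|<\sqrt\delta$. We work on this interval and prove that $t_*=\infty$.

Since $\dot x=p-x+O(\delta^2)$, we have $x-\omega=O(\sqrt\delta)$. Therefore
$$U^i_{aj}=(P^ix^{-i})_a+\delta\big[(Hy^{-i})_j+O(\sqrt\delta)\big]. \tag{9}$$
For small $\delta$, Lemma 7 applies with $q^i=\sum_ap^i_aq^i_a$, and gives $y\in R$.

*Step 1: the phases switch at a bounded rate.* Let
$$V(t)=\frac1{\tau}\sum_{i,a}\sum_{j\ne k}q^i_a(j)q^i_a(k).$$
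We claim that
$$\int_JV\,dt\le C\quad\text{for every interval }J\subset[0,t_*)\text{ of length at most }1. \tag{10}$$

Fix $i$, $a$ and $j\ne k$, and put $G_{jk}=(U^i_{aj}-U^i_{ak})/\delta$. The path equation and $\varphi^i\cdot p^{-i}=O(\sqrt\delta)$ give
$$\dot G_{jk}=(Hq^{-i})_j-(Hq^{-i})_k-G_{jk}+O(\sqrt\delta). \tag{11}$$
In particular $G_{jk}$ and $\dot G_{jk}$ are bounded. Also
$$q^i_a(j)q^i_a(k)\le Ke^{-|G_{jk}|/\tau}.$$

Choose a small constant $\tau_0>0$, independent of $\delta$. Times with $\tau\ge\tau_0$ contribute at most $C$ to (10). If $\tau(t)<\tau_0$, the bound on $\dot\tau$ gives $t\ge T$ and $\tau\le e^{T/5}\tau_0$ on $[t-T,t]$. By (5) and (9), the $q^i$ are $\kappa$-best responses in $H$ throughout that interval, provided $\tau_0$ and $\delta$ are small. Lemma 8 shows that the players' sets of $\kappa$-best phases at time $t$ are disjoint.

Divide the part of $J$ where $\tau<\tau_0$ into at most $C$ intervals, on each of which every entry of $Hy^1$ and $Hy^2$ varies by at most $\kappa/4$. Consider one such interval $J'$.

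If $j$ and $k$ are never both $\kappa/2$-best responses for Player $i$ on $J'$, then (9) gives $q^i_a(j)q^i_a(k)\le Ke^{-\kappa/(4\tau)}$. The corresponding term of $V$ is bounded.

Otherwise $j$ and $k$ are both $\kappa$-best responses throughout $J'$. The opponent's only $\kappa$-best phase is then the third phase $l$, and by (9) $q^{-i}$ gives it probability at least $1-2Ke^{-\kappa/(2\tau_0)}$. Moreover,
$$|G_{jk}|\le\kappa+O(\sqrt\delta),\qquad |H_{jl}-H_{kl}|\ge2h.$$
For small $\tau_0$ and $\delta$, (11) shows that $\dot G_{jk}$ has constant sign and modulus at least $h$ on $J'$. As $\tau$ varies by a factor of at most 2 on $J'$, a change of variable gives
$$\int_{J'}\tau^{-1}e^{-|G_{jk}|/\tau}\,dt\le4/h.$$
This proves (10).

Differentiating the formula for $q^i_a$ gives
$$\dot q^i_a(j)=\sum_{k\neq j}q^i_a(j)q^i_a(k)\,\tfrac{d}{dt}(G_{jk}/\tau),$$
and hence $\|\dot q^i_a\|\le CV$.

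*Step 2: the types stay near $\omega$.* Define
$$\tilde P^i_{aa'}(t)=\sum_{j,j'}q^i_a(j)\,q^{-i}_{a'}(j')\,r^i\big((a,j),(a',j')\big).$$
The rewards in this sum equal $P^i_{aa'}+O(\delta)$. Thus $\tilde P^i=P^i+O(\delta)$, and its time derivative is $O(\delta V)$.

By (7), $\dot I^i_a=q^i_a\cdot\frac{d}{dt}(U^i_{a\cdot}/\tau)$. Since $\|e\|/\tau\le\delta^2$ and the relative entropies are bounded,
$$\dot I^i=\tau^{-1}\tilde P^ip^{-i}-(1+\dot\tau/\tau)I^i+O(\delta).$$
Equation (8) now gives
$$\dot p^i=\tau^{-1}D^i\tilde P^ip^{-i}-(1+\dot\tau/\tau)(p^i-\omega^i)+O(\delta).$$

Let $\tilde M^i$ be the restriction of $D^i\tilde P^i$ to $E$. By Lemma 6 we may define
$$\tilde\omega^{-i}=\omega^{-i}-(\tilde M^i)^{-1}D^i\tilde P^i\omega^{-i}.$$
Then $D^i\tilde P^i\tilde\omega^{-i}=0$. Also $\tilde\omega=\omega+O(\delta)$, with derivative $O(\delta V)$. The deviation $z=p-\tilde\omega$ therefore satisfies
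$$\dot z=\tau^{-1}\tilde Mz-(1+\dot\tau/\tau)z+O\big(\delta(1+V)\big).$$

Put $N(t)=|z(t)|_{\tilde M(t)}$. By Lemma 6, the term of order $1/\tau$ contributes nothing to $\dot N$. The motion of the norm contributes $O(\delta VN)$, and $N$ is bounded. Hence
$$\dot N\le-\tfrac45N+C\delta(1+V).$$
With $N(0)=O(\delta)$ and (10), this yields $N\le C\delta$ on $[0,t_*)$. For small $\delta$ we obtain $\|p-\omega\|\le C\delta<\sqrt\delta/2$, so $t_*=\infty$ by continuity.

*Step 3: the gap.* At every time $y\in R$. By Lemma 8, some player can gain at least $\kappa$ in the game $H$ by moving to a single phase. If that player makes this change and keeps the same distribution of types, then by (9) the gain is at least $\delta(\kappa-O(\sqrt\delta))\ge d$. $\square$

### 4.2. Weakened fictitious play

The same games show how little weakening is needed.

**Corollary 10.** *Let $\delta$ and $d$ be as in Theorem 9, take a game in $\mathcal G_\delta$, and let $\alpha_n=1/n$. Every pure weakened fictitious play with $\epsilon_n\le1/(5n)$ for large $n$ converges to a strict equilibrium. For some constant $C$, there is a pure weakened fictitious play with $\epsilon_n=C/n$ and $\liminf\operatorname{gap}(\sigma_n)\ge d$.*

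**Proof.** The first statement follows from Theorem 5.

For the second, apply the closure fact to time shifts of a $\delta^2$-path. This gives a solution $\sigma(t)$, $t\ge0$, of (1) along which $\operatorname{gap}\ge d$. Put $X(u)=u\,\sigma(\log u)$ for $u\ge1$, so that $X'(u)\in b(\sigma(\log u))$. Let $w_1=X(1)$ and $w_{n+1}=X(n+1)-X(n)$. Each $w_n$ lies in $\Delta$, and each action in the support of $w^i_{n+1}$ is a best response to $\sigma(\log u)$ for some $u\in[n,n+1]$.

We can choose $s^i_n$ in the support of $w^i_n$ so that the number of uses of each action $s$ up to stage $n$ lies between $\lfloor X^i_s(n)\rfloor$ and $\lceil X^i_s(n)\rceil$. Over a finite horizon this is a network flow problem. Each stage supplies one unit to the actions in its support, and each action carries its total forward in time within the stated integer bounds. The $w^i_n$ give a feasible flow, so an integral flow exists. König's lemma gives an infinite sequence.

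The resulting empirical distributions satisfy $\|\sigma_n-\sigma(\log u)\|=O(1/n)$ for $u\in[n,n+1]$. Thus $s_{n+1}\in b_{C/n}(\sigma_n)$ for some $C$, and $\liminf\operatorname{gap}(\sigma_n)\ge d$. $\square$

## 5. Logit choice and the actor–critic process

We recall the Boltzmann actor–critic process (Leslie and Collins, 2006, Definition 8 and Theorem 9). At stage $n\ge1$, the players independently draw actions $s^i_n$ from strategies $\pi^i_n$. Player $i$ receives $r^i(s^i_n,s^{-i}_n)$ and updates
$$\pi^i_{n+1}=(1-\alpha_{n+1})\pi^i_n+\alpha_{n+1}\beta^i_n,$$
$$Q^i_{n+1}(s)=Q^i_n(s)+\mathbb I_{\{s^i_n=s\}}\big(C_\lambda+k^i_n(s)\big)^{-\rho_\lambda}\big(r^i(s,s^{-i}_n)-Q^i_n(s)\big).$$
Here $k^i_n(s)$ counts the uses of $s$ up to and including stage $n$, $\alpha_{n+1}=(C_\alpha+n)^{-\rho_\alpha}$, and
$$\beta^i_n(s)\propto\exp\big(\rho\log n\cdot Q^i_n(s)/\operatorname{osc}Q^i_n\big),\qquad \operatorname{osc}Q=\max Q-\min Q.$$
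We take $\beta^i_n$ to be uniform if $Q^i_n$ is constant. The parameters satisfy
$$C_\alpha,C_\lambda>0,\qquad \tfrac12<\rho_\lambda<\rho_\alpha\le1. \tag{12}$$

For $0<\rho<\rho_\alpha-\rho_\lambda$, Leslie and Collins show that the critic's error tends to zero and that $\pi_n$ is a generalised weakened fictitious play, almost surely. We need a polynomial rate for the error, uniform in small $\rho$.

**Lemma 11.** *Fix a game, parameters satisfying (12) and an initial state $(\pi_1,Q_1)$, and put $\rho_0=(\rho_\alpha-\rho_\lambda)/4$. There is $\nu>0$ such that for each $\xi>0$ there is $n_0$ with*
$$\mathbb P\big(\|Q^i_n-r^i(\cdot,\pi^{-i}_n)\|\le n^{-\nu}\text{ for both }i\text{ and all }n\ge n_0\big)\ge1-\xi$$
*for every $\rho\in(0,\rho_0]$.*

**Proof.** The $Q_n$ are bounded. Since $\beta^i_n(s)\ge n^{-\rho_0}/|A^i|$, we have $\pi^i_n(s)\ge\alpha_2n^{-\rho_0}/|A^i|$ for $n\ge2$.

Fix $i$ and $s$. Let $Z_k$ be the reward at the $k$th use of $s$, less the expected reward of $s$ against the opponent's strategy at that stage. The $Z_k$ are bounded martingale differences. Put $m=\lceil n^{\rho_\lambda+2\rho_0}\rceil=o(n)$, and consider these events:

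- $s$ is used at least $\sqrt n$ times before stage $n-m$;
- $s$ is used at least $n^{\rho_\lambda+\rho_0/2}$ times in stages $n-m,\dots,n-1$;
- all the sums $\sum_{\sqrt n<k\le l}(C_\lambda+k)^{-\rho_\lambda}Z_k$ have modulus at most $n^{-(2\rho_\lambda-1)/8}$.

Their failure probabilities have bounds that are summable in $n$ and independent of $\rho$. For the first two this follows from comparison with binomial variables and Chernoff's bound. For the third it follows from the maximal form of Azuma's inequality, since the squared coefficients sum to $O(n^{-(2\rho_\lambda-1)/2})$.

Suppose that all three hold. Unrolling the recursion writes $Q^i_n(s)$ as a convex combination of $Q^i_{n-m}(s)$ and the rewards from $s$ received since then. The weight on $Q^i_{n-m}(s)$ is at most $\exp(-n^{\rho_0/2}/C)$. The expected rewards in this window differ from $r^i(s,\pi^{-i}_n)$ by $O(mn^{-\rho_\alpha})=O(n^{-2\rho_0})$.

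The remaining error is $\sum_kW_k(C_\lambda+k)^{-\rho_\lambda}Z_k$, summed over the uses in the window, where $W_k\in[0,1]$ is non-decreasing in $k$. Summation by parts bounds it by $2n^{-(2\rho_\lambda-1)/8}$. Any positive $\nu<\min\{2\rho_0,(2\rho_\lambda-1)/8\}$ therefore works. $\square$

To produce the weights $\omega^i$ and $\mu^i$ from unweighted logit choice, we use several actions of the same type and phase.

Let $\mathcal X^1$ have six elements of type 1 and one of each other type, and let $\mathcal X^2$ have one element of each type. On the six type 1 elements of $\mathcal X^1$, let $g$ take the values $\pm\frac12(K+2)$, $\pm\frac32(K+2)$ and $\pm\frac52(K+2)$. Let $g=0$ on all other elements. Let $\mathcal Y^i=\{1,\dots,K+2\}$, with $K$ elements of phase $i$ and one of each other phase.

In the game $\Gamma^*$, an action of Player $i$ is a triple
$$(\hat a,\hat\jmath,w)\in\mathcal X^i\times\mathcal Y^i\times\{0,1\}.$$
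It has the type of $\hat a$, the phase of $\hat\jmath$ and the label $g(\hat a)+\hat\jmath$. Its reward is given by (4), less $Lw$. The dominated actions with $w=1$ keep $\operatorname{osc}Q^i_n$ nearly constant in relative terms.

**Theorem 12.** *There are $\delta,L,d>0$ such that every game sufficiently close to $\Gamma^*$ has the fictitious play property, and the following hold in $\Gamma^*$ for every $\xi>0$.*

1. *For every slow schedule, all large $c$ and every initial belief, logit stochastic fictitious play with $\tau_n=c\theta_n$ has $\liminf\operatorname{gap}(\sigma_n)\ge d$ with probability at least $1-\xi$.*
2. *For all parameters satisfying (12), every initial state and all sufficiently small $\rho>0$, the Boltzmann actor–critic process has $\liminf\operatorname{gap}(\pi_n)\ge d$ with probability at least $1-\xi$.*

**Proof.** Call the actions with $w=0$ live. Fix $\delta$ small enough for assumption 1 of Theorem 5. Distinct live actions of the same type have labels at least 1 apart, so assumption 2 also holds. The hypotheses of that theorem are open conditions, which proves the first assertion.

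We treat the two processes together. Let $\Phi^i$ be logit choice and put $u^i(\sigma)=r^i(\cdot,\sigma^{-i})/m^i(\sigma)$, where
$$m^i\equiv1\ \text{ in part 1},\qquad m^i(\sigma)=L^{-1}\operatorname{osc}r^i(\cdot,\sigma^{-i})\ \text{ in part 2}.$$
Write $z^i=x^i-\omega^i$. An action $(\hat a,\hat\jmath,w)$ of type $a$ and phase $j$ earns
$$\big[(P^iz^{-i})_a+\delta g(\hat a)\,\varphi^i\cdot z^{-i}\big]+\delta\big[(Hy^{-i})_j+\hat\jmath\,\varphi^i\cdot z^{-i}\big]-Lw. \tag{13}$$
For large $L$, therefore, $m^i$ takes values in $[1,2]$ and has Lipschitz constant $O(1/L)$.

In part 2, put $\theta_n=1/\log n$ and $c=L/\rho$. The map $Q\mapsto LQ/\operatorname{osc}Q$ is Lipschitz near the true reward vectors. Lemma 11 thus gives (3), with a smaller $\nu$ and with $n_0$ independent of $\rho$, with probability at least $1-\xi$. By Lemma 3 in part 2, and Corollary 4 in part 1, it suffices to show that $\operatorname{gap}\ge d:=\kappa\delta/2$ along every $\eta$-path, for some $\eta>0$.

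Since (13) is additive in the three coordinates, these are independent under logit choice. The type distribution of the response is
$$\omega^i+f^i\big(z^{-i}/(m^i\tau)\big),$$
where $f^i(0)=0$ and $f^i$ has bounded second derivatives. As $g$ sums to zero within each type, the derivative of $f^i$ at zero is $M^i$. Put $\zeta^i=\sqrt{m^i}\,z^i$. Along an $\eta$-path,
$$\dot\zeta=\frac{M\zeta}{\tau\sqrt{m^1m^2}}-\zeta+O\!\left(\frac{\|\zeta\|}{L}+\frac{\|\zeta\|^2}{\tau^2}+\|e\|\right),$$
with an implied constant independent of $L$ and $\eta$.

Let $N=|\zeta|_M/\min(1,\tau^2)$. The logarithmic derivative of the denominator is at least $-2/5$. Fixing $L$ large and using Lemma 6, we obtain
$$\dot N\le-\tfrac25N+CN^2+C\eta,\qquad N(0)\le C\eta.$$
For small $\eta$ the right-hand side of the differential inequality is negative near $N=5C\eta$. Hence $z=O(\eta)$ at all times.

By (13), the phase distribution of the response is $\Lambda^i\big(\delta u/(m^i\tau)\big)$ for a vector $u$ with
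$$|u_j-(Hy^{-i})_j|\le(K+2)|\varphi^i\cdot z^{-i}|=O(\eta).$$
For small $\eta$, Lemma 7 applies with temperature $\tau/\delta$, so $y\in R$ at all times. By Lemma 8 and (13), some player can then gain at least $\delta(\kappa-O(\eta))\ge d$ by changing the coordinate $\hat\jmath$ alone. $\square$

Thus in $\Gamma^*$, players who observe each other and best respond exactly always reach a strict equilibrium in finitely many stages. Players who use the actor–critic process with small $\rho$ are, with high probability, left with a profitable deviation of fixed size at every late stage.
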